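# A SHORT REGRET PROOF FOR CONTEXTUAL COMBINATORIAL BANDITS WITH POST-SERVING CONTEXTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a simpler proof of the regret bound of OFUC²-PC, the optimistic algorithm of Anonymous (2027) for contextual combinatorial bandits with post-serving contexts (C²MAB-PC). The original proof rests on a purpose-built noisy batched truncated elliptical potential lemma (NBT-EPL). We show that this lemma is unnecessary. We read the selected arms of each round one at a time and stop once their realized squared confidence widths sum to more than one. The classical determinant bound counts the unread arms on every sample path, and the inequalities of Jensen and Azuma handle the others. This proves the full $\widetilde{\mathcal O}(m^\alpha(KT)^{1-\alpha}d_x^\alpha+d_u\sqrt{KT}+d_uK)$ bound, and its counterpart under sample-size learnability, for the unchanged algorithm. It also weakens independence of the post-serving noises to a martingale-difference condition.

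## 1 INTRODUCTION

In a combinatorial multi-armed bandit, a learner plays up to $K$ of $m$ base arms per round and sees the outcome of each (Chen et al., 2013). In the contextual version, the arms share a linear reward model (Qin et al., 2014; Takemura et al., 2021). Some features, such as the time a user spends on a recommended item, arrive only after the decision. Wang et al. (2023) call them *post-serving contexts*. Anonymous (2027) brings them to the combinatorial setting and, as the main result, bounds the regret of an algorithm called OFUC²-PC.

That analysis must overcome two obstacles. Regret depends on mean contexts although the regression uses realized ones, and a whole batch of arms shares one design matrix. NBT-EPL treats both obstacles at once, and to our knowledge it gives the only earlier proof of the theorem. Each obstacle alone has a textbook remedy, which raises a question: *Can the two obstacles be separated, so that the textbook remedies suffice?*

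A stopping rule inside each round separates them. Table 1 compares the two proofs.

Table 1: Steps that control the reward-learning regret.

| Step | Anonymous (2027) | This paper |
|---|---|---|
| Split of the selected arms | by the size of the mean width | at a stopping time |
| Count of the exceptional arms | probabilistic, through NBT-EPL | on every sample path |
| Rescaling of the realized widths | arm-dependent weights | none |
| Moving a truncation through an expectation | product inequality and independence | none |
| Concentration | tailored multiplicative supermartingale and Ville's inequality | Azuma–Hoeffding for $[0,1]$ variables |

Both proofs also use optimism, the standard confidence ellipsoid and the classical determinant bound.

First, we prove Theorem 1 of Anonymous (2027) with explicit constants and a weaker noise condition. Second, we show that the argument covers the oracle-efficient algorithm C²UCB-PC. Finally, for readers who need NBT-EPL itself, Appendix F gives a separate short proof with a smaller constant.

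The ingredients have precedents. Kirschner & Krause (2019) pass from mean to realized widths by Jensen's and Azuma's inequalities when one arm is played per round. Stopping inside an episode is a device from horizon-free reinforcement learning (Zhang et al., 2021; Zhou & Gu, 2022). Our contribution is to combine them, through a scalar running sum, so that no noisy potential lemma is needed. Appendix A discusses earlier work further.

## 2 CONTEXTUAL COMBINATORIAL MAB WITH POST-SERVING CONTEXTS

This section recalls the model of Anonymous (2027), its learnability conditions and its conditions on the reward function.

**Notation.** We write $[x,z]$ for a stacked column vector, $\|x\|_A=\sqrt{x^\top Ax}$, $a\wedge b=\min\{a,b\}$, and $\mathrm{clip}$ for the projection onto $[-B,B]$. Logarithmic factors are suppressed in $\widetilde{\mathcal O}$.

### 2.1 Problem Formulation

**Actions and contexts.** In round $t\le T$, the learner sees $x_{t,i}\in\mathcal X\subseteq\mathbb R^{d_x}$ for each $i\in[m]$. It chooses $S_t$ from a family $\mathcal S$ of subsets of $[m]$ of size at most $K$. We call $(t,i)$ a *selected pair* if $i\in S_t$. For each selected pair, the learner then observes
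$$z_{t,i}=\phi_i^\star(x_{t,i})+\epsilon_{t,i}\in\mathbb R^{d_z},\qquad r_{t,i}=u_{t,i}^\top w^\star+\eta_{t,i},\qquad\text{where } u_{t,i}=[x_{t,i},z_{t,i}].$$
The mappings $\phi_i^\star$ and the parameter $w^\star=[\theta^\star,\beta^\star]$ are unknown. Put $d_u=d_x+d_z$, $\bar u_{t,i}=[x_{t,i},\phi_i^\star(x_{t,i})]$ and $\mu_{t,i}=\bar u_{t,i}^\top w^\star$.

**Learning objective.** For known reward functions $F_t$ and $S_t^\star\in\arg\max_{S\in\mathcal S}F_t(S;\mu_t)$, the regret is
$$R_T=\sum_{t=1}^T\big(F_t(S_t^\star;\mu_t)-F_t(S_t;\mu_t)\big).$$

**Regularity conditions.** We have $|\mu_{t,i}|\le B$ and $\|u_{t,i}\|_2,\|\bar u_{t,i}\|_2\le L_u$. The parameter $w^\star$ lies in $\mathcal W=\{[\theta,\beta]:\|\theta\|_2\le1,\ \|\beta\|_2\le1\}$. The regularizer is $\lambda=\max\{1,L_u^2\}$.

The $\sigma$-field $\mathcal F_t^{\rm pre}$ is generated by the earlier rounds, the current pre-serving contexts and $S_t$. Adding the current post-serving contexts gives $\mathcal F_t^{\rm post}$. Given $\mathcal F_t^{\rm post}$, the reward noises of round $t$ are independent, centered and $R_\eta$-sub-Gaussian. For the post-serving noise of a selected pair, we require only
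$$\mathbb E\big[\epsilon_{t,i}\mid\mathcal F_t^{\rm pre},\ (z_{t,j})_{j\in S_t,\,j<i}\big]=0.\tag{1}$$
Anonymous (2027) assumes that these noises are centered and independent given $\mathcal F_t^{\rm pre}$, which implies (1).

### 2.2 Learnability of Post-Serving Contexts

Let $\widehat\phi_{t-1,i}$ be the estimate of $\phi_i^\star$ available before round $t$, and set
$$X_{t,i}=\lambda I+\sum_{s<t:\,i\in S_s}x_{s,i}x_{s,i}^\top,\qquad \bar n_{t-1}(i)=\max\{1,\ |\{s<t:i\in S_s\}|\}.$$
The next two assumptions are alternatives. Each asserts that, for every $i$, $t$ and $\delta'\in(0,1)$, its inequality holds for all $x\in\mathcal X$ on an event of probability at least $1-\delta'$.

**Assumption 1** (Elliptical learnability). *For some $\alpha\in(0,1/2]$ and $C_0>0$,*
$$\|\widehat\phi_{t-1,i}(x)-\phi_i^\star(x)\|_2\le C_0\big(1\wedge\|x\|^2_{X_{t-1,i}^{-1}}\big)^\alpha\log(t/\delta').$$

**Assumption 2** (Sample-size learnability). *For some $a\in(0,1/2]$ and $C_0>0$,*
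$$\|\widehat\phi_{t-1,i}(x)-\phi_i^\star(x)\|_2\le C_0\sqrt{d_x}\,\bar n_{t-1}(i)^{-a}\log\big(m\bar n_{t-1}(i)/\delta'\big).$$

### 2.3 Smoothness Conditions for Reward Functions

The following hold for all $t$, all $S\in\mathcal S$ and all $\mu,\mu'\in[-B,B]^m$.

**Assumption 3** (Monotonicity). *If $\mu\le\mu'$ coordinatewise, then $F_t(S;\mu)\le F_t(S;\mu')$.*

**Assumption 4** (1-norm bounded smoothness). *$|F_t(S;\mu')-F_t(S;\mu)|\le B_1\sum_{i\in S}|\mu_i'-\mu_i|$.*

## 3 OFUC²-PC ALGORITHM AND ITS REGRET ANALYSIS

We recall the algorithm, state its regret bound, and then present the stopping rule that proves it.

### 3.1 OFUC²-PC Algorithm

Fix $\delta\in(0,1)$. The algorithm maintains
$$A_t=\lambda I+\sum_{s\le t}\sum_{i\in S_s}u_{s,i}u_{s,i}^\top,\qquad \widehat w_t=A_t^{-1}\sum_{s\le t}\sum_{i\in S_s}r_{s,i}u_{s,i}.$$
With $N_t=\sum_{s\le t}|S_s|$, its reward radius is
$$\zeta_t=2\sqrt\lambda+R_\eta\sqrt{2d_u\log\big(3T(1+N_tL_u^2/\lambda)/\delta\big)}.$$
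Its context radius $e_{t,i}$ is the right-hand side of Assumption 1 or 2 at $x=x_{t,i}$ and $\delta'=\delta/(3mT)$.

In round $t$, it maximizes $F_t\big(S;(\mathrm{clip}([x_{t,i},z_i]^\top w))_{i\in[m]}\big)$ over $S\in\mathcal S$, $w\in\mathcal W$ and $z_1,\dots,z_m$, subject to
$$\|w-\widehat w_{t-1}\|_{A_{t-1}}\le\zeta_{t-1},\qquad \|z_i-\widehat\phi_{t-1,i}(x_{t,i})\|_2\le e_{t,i}\quad(i\in[m]).\tag{2}$$
Coordinates outside $S$ play no role, by Assumption 4. The algorithm plays the maximizing set $S_t$, or any set if (2) is infeasible. We denote the other maximizers by $\widetilde w_t=[\widetilde\theta_t,\widetilde\beta_t]$ and $\widetilde z_{t,i}$, and the resulting clipped means by $\widetilde\mu_{t,i}$.

### 3.2 Regret Upper Bound

Define
$$D_u=2d_u\log(1+KT/d_u),\qquad D_x=2d_x\log(1+T/d_x),\qquad \Lambda=\log(3m^2T^2/\delta),$$
and let $\zeta=2\sqrt\lambda+R_\eta\sqrt{2d_u\log(3T(1+KT)/\delta)}$, which bounds every $\zeta_t$.

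**Theorem 1** (Regret of OFUC²-PC). *Assume the regularity conditions, Assumption 4, and Assumption 1 or 2. With probability at least $1-\delta$,*
$$R_T\le2B_1\Big[E_T+\zeta\sqrt{KT}\Big(\sqrt{D_u}+\sqrt{\tfrac12\log(3/\delta)}\Big)+B(K-1)D_u\Big],\tag{3}$$
*where*
$$E_T=\begin{cases}C_0\Lambda\,(2mD_x)^\alpha(KT)^{1-\alpha}&\text{under Assumption 1},\\[2pt] 3C_0\Lambda\sqrt{d_x}\,m^a(KT)^{1-a}&\text{under Assumption 2}.\end{cases}$$

**Discussion.** Anonymous (2027) treats $B$, $C_0$ and $R_\eta$ as constants and takes $\lambda=\Theta(d_u)$. Then $\zeta=\widetilde{\mathcal O}(\sqrt{d_u})$, and under Assumption 1 the bound (3) reads
$$R_T=\widetilde{\mathcal O}\big(B_1m^\alpha(KT)^{1-\alpha}d_x^\alpha+B_1d_u\sqrt{KT}+B_1d_uK\big).$$
Under Assumption 2, the first term becomes $B_1\sqrt{d_x}\,m^a(KT)^{1-a}$. These are the two statements of that paper's Theorem 1, with no restriction on the relative sizes of $K$, $T$ and $d_u$. The proof is in Appendix C.

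### 3.3 Regret Analysis by Stopping Inside the Round

**Regret decomposition.** A selected pair has a *mean width* and a *realized width*,
$$q_{t,i}=\|\bar u_{t,i}\|_{A_{t-1}^{-1}},\qquad p_{t,i}=\|u_{t,i}\|_{A_{t-1}^{-1}}.$$
Both lie in $[0,1]$ because $\lambda\ge L_u^2$. The usual optimism argument charges the pair at most $2B_1\big(B\wedge(e_{t,i}+\zeta q_{t,i})\big)$. So it suffices to discard $\widetilde{\mathcal O}(d_uK)$ pairs and sum the mean widths of the rest.

**The stopping rule.** Define the *prefix set*
$$\mathcal P=\Big\{(t,i):\ i\in S_t,\ \ \sum_{j\in S_t,\ j<i}p_{t,j}^2\le1\Big\},$$
and let the *remainder* $\mathcal R$ consist of the other selected pairs. The sum excludes $j=i$, so membership of $(t,i)$ is decided before $z_{t,i}$ is read. The rule is used only in the analysis.

**Lemma 1** (Stopped widths). *For any algorithm, $|\mathcal R|\le(K-1)D_u$ on every sample path. For any $\delta'\in(0,1)$, with probability at least $1-\delta'$,*
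$$\sum_{(t,i)\in\mathcal P}q_{t,i}\le\sqrt{KT}\Big(\sqrt{D_u}+\sqrt{\tfrac12\log(1/\delta')}\Big).$$

A round that is cut short at least doubles $\det A_t$, so there are few such rounds. Within a prefix the realized squared widths total at most $2$, so the determinant controls them too. Since membership in $\mathcal P$ is predictable, this control passes to the mean widths. Appendix D gives the proof.

**Remark 1** (Why this split). Some pairs must be discarded. If $T=d_u$ and all $K$ contexts of round $t$ equal $\sqrt\lambda$ times the $t$-th basis vector, then the widths sum to $d_uK$ (Takemura et al., 2021). Multiplying by $\zeta$ gives order $d_u^{3/2}K$, which is too large.

Discarding pairs with large mean width is a predictable rule, but counting those pairs is what requires NBT-EPL in the original proof. Discarding whole rounds with large realized widths makes the count easy, but that rule depends on the noise we want to average. The prefix rule is predictable and also easy to count.

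## 4 THE ORACLE-EFFICIENT ALGORITHM C²UCB-PC

Lemma 1 does not depend on how actions are chosen, so it also yields Theorem 3 of Anonymous (2027). With $\widehat u_{t,i}=[x_{t,i},\widehat\phi_{t-1,i}(x_{t,i})]$, the algorithm C²UCB-PC plays a maximizer of $F_t(\cdot\,;U_t)$, where
$$U_{t,i}=\mathrm{clip}\big(\widehat u_{t,i}^\top\widehat w_{t-1}+c_{t,i}\big),\qquad c_{t,i}=\zeta_{t-1}\|\widehat u_{t,i}\|_{A_{t-1}^{-1}}+e_{t,i}.$$

**Corollary 1** (Regret of C²UCB-PC). *Under the hypotheses of Theorem 1 and Assumption 3, with probability at least $1-\delta$, C²UCB-PC satisfies (3) with $E_T$ replaced by $(1+\zeta/\sqrt\lambda)E_T$.*

The proof is in Appendix E.

## 5 CONCLUSION

Stopping inside each round reduces the regret bound of OFUC²-PC to a deterministic determinant bound and a scalar martingale inequality, alongside the usual optimism argument. We have not revisited the minimax lower bound or the variance-aware theorem of Anonymous (2027). The latter uses NBT-EPL, whose proof can be replaced by Appendix F.

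## A DETAILED RELATED WORK

**Contextual combinatorial bandits.** For noise-free contexts, Takemura et al. (2021) obtain the rate $\widetilde{\mathcal O}(d\sqrt{KT}+dK)$ by separating the arms whose squared width exceeds $1/K$. Chan et al. (2021) analyze parallel bandits by isolating the rounds in which the design matrix doubles. Our count of $\mathcal R$ is an argument of the second kind.

**Bandits with post-serving contexts.** Kirschner & Krause (2019) study a single action whose context is revealed after play, and pay an additive Azuma term to replace mean widths by realized widths. Wang et al. (2023) use matrix Bernstein concentration and a lower bound on the noise covariance, and Oh (2026) applies their lemma to dueling bandits. The model, the algorithms, the optimism steps and the context-learning estimates in this paper follow Anonymous (2027). What we replace is the control of the widths.

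**Elliptical potentials and stopping.** The determinant bound is classical (Lai & Wei, 1982; Abbasi-Yadkori et al., 2011), and Qin et al. (2014) use it for batches. Zhang et al. (2021) and Zhou & Gu (2022) multiply martingale increments by a predictable indicator that switches off once the design has grown too much within an episode. The set $\mathcal P$ adapts that idea by treating the simultaneously played arms as the steps of an episode.

## B STANDARD TOOLS AND CONFIDENCE EVENTS

**Cited results.** We use two published inequalities. In both, $(\mathcal G_n)$ is a filtration and $\delta'\in(0,1)$.

*Azuma–Hoeffding* (Cesa-Bianchi & Lugosi, 2006, Lemma A.7). If each $W_n\in[0,1]$ is $\mathcal G_{n+1}$-measurable, then for fixed $N$, with probability at least $1-\delta'$,
$$\sum_{n\le N}\mathbb E[W_n\mid\mathcal G_n]\le\sum_{n\le N}W_n+\sqrt{\tfrac N2\log(1/\delta')}.$$

*Confidence ellipsoid* (Abbasi-Yadkori et al., 2011, Theorem 2). Let $v_n$ be $\mathcal G_n$-measurable. Let $\eta_n$ be $\mathcal G_{n+1}$-measurable and $R$-sub-Gaussian given $\mathcal G_n$. Put $V_n=\lambda I+\sum_{k\le n}v_kv_k^\top$ and $\widehat w^{(n)}=V_n^{-1}\sum_{k\le n}(v_k^\top w^\star+\eta_k)v_k$. With probability at least $1-\delta'$, for all $n$,
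$$\|\widehat w^{(n)}-w^\star\|_{V_n}\le\sqrt\lambda\,\|w^\star\|_2+R\sqrt{2\log(1/\delta')+\log\det(V_n/\lambda)}.$$

**Determinant bound.** Let $V_0=\lambda I$ and $V_t=V_{t-1}+\sum_jv_{t,j}v_{t,j}^\top$, with at most $N$ vectors in total, each in $\mathbb R^d$ and of squared norm at most $\lambda$. Put $Y_t=\sum_j\|v_{t,j}\|^2_{V_{t-1}^{-1}}$. Then
$$\sum_{t\le T}(2\wedge Y_t)\le2\sum_{t\le T}\log(1+Y_t)\le2\log\det(V_T/\lambda)\le2d\log(1+N/d).\tag{4}$$
The first inequality follows from concavity of the logarithm and $\log3>1$. For the second, $M=V_{t-1}^{-1/2}(V_t-V_{t-1})V_{t-1}^{-1/2}$ is positive semidefinite with trace $Y_t$, so $\det V_t/\det V_{t-1}=\det(I+M)\ge1+Y_t$. The third is the AM–GM inequality, since $\operatorname{tr}(V_T/\lambda)\le d+N$.

**Slots.** Give each round $K$ slots and fill them with the arms of $S_t$ in increasing order, leaving the last ones empty if $|S_t|<K$. Number the slots chronologically as $n=1,\dots,KT$. An empty slot has zero context and zero noise.

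**Confidence events.** Let $\mathcal E$ be the event that the true values $w=w^\star$ and $z_i=\phi_i^\star(x_{t,i})$ satisfy (2) in every round. By a union bound over the $mT$ pairs $(t,i)$, the context constraints fail with probability at most $\delta/3$.

For the reward constraint, apply the confidence ellipsoid to the slots with $\delta'=\delta/3$. At a slot of round $t$, condition on $\mathcal F_t^{\rm post}$ and the rewards of the earlier slots. The resulting radius after round $t$ is at most $\zeta_t$, because $\|w^\star\|_2\le\sqrt2$ and $\det(A_t/\lambda)\le(1+N_tL_u^2/\lambda)^{d_u}$. Hence $\mathbb P(\mathcal E)\ge1-2\delta/3$.

## C PROOF OF THEOREM 1

On $\mathcal E$, the true values are feasible in (2), so $F_t(S_t^\star;\mu_t)\le F_t(S_t;\widetilde\mu_t)$. By Assumption 4, the regret of round $t$ is at most $B_1\sum_{i\in S_t}|\widetilde\mu_{t,i}-\mu_{t,i}|$. Each summand is at most $2B$. Since clipping is nonexpansive and fixes $\mu_{t,i}$, we also have
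$$|\widetilde\mu_{t,i}-\mu_{t,i}|\le\big|(\widetilde z_{t,i}-\phi_i^\star(x_{t,i}))^\top\widetilde\beta_t\big|+\big|\bar u_{t,i}^\top(\widetilde w_t-w^\star)\big|\le2e_{t,i}+2\zeta q_{t,i}.$$
Use this bound on $\mathcal P$ and the bound $2B$ on $\mathcal R$ to get
$$R_T\le2B_1\Big[\sum_t\sum_{i\in S_t}e_{t,i}+\zeta\sum_{(t,i)\in\mathcal P}q_{t,i}+B|\mathcal R|\Big].\tag{5}$$

### C.1 Post-Serving Context Term

Suppose Assumption 1 holds. Since $\|x_{t,i}\|_2^2\le\lambda$, we have $X_{t,i}\preceq2X_{t-1,i}$ and $\|x_{t,i}\|^2_{X_{t,i}^{-1}}\le1$. Applying (4) to the contexts of arm $i$ gives
$$\sum_{t:\,i\in S_t}\|x_{t,i}\|^2_{X_{t-1,i}^{-1}}\le2\sum_{t:\,i\in S_t}\|x_{t,i}\|^2_{X_{t,i}^{-1}}\le2D_x.$$
Hölder's inequality over the at most $KT$ selected pairs then gives $\sum e_{t,i}\le C_0\Lambda(2mD_x)^\alpha(KT)^{1-\alpha}=E_T$.

Suppose instead that Assumption 2 holds. An arm played $n_i\ge1$ times satisfies
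$$\sum_{t:\,i\in S_t}\bar n_{t-1}(i)^{-a}=1+\sum_{k=1}^{n_i-1}k^{-a}\le3n_i^{1-a}.$$
Hölder's inequality gives $\sum_in_i^{1-a}\le m^a(KT)^{1-a}$, so again $\sum e_{t,i}\le E_T$.

### C.2 Reward-Parameter Term and Combination

Lemma 1 with $\delta'=\delta/3$ bounds the last two terms of (5) by the last two terms of (3). Its event and $\mathcal E$ hold together with probability at least $1-\delta$. ∎

## D PROOF OF LEMMA 1

**Batches.** Put $Y_t=\sum_{i\in S_t}p_{t,i}^2$. By (4), $\sum_t(2\wedge Y_t)\le D_u$ on every sample path.

A round that meets $\mathcal R$ has $Y_t>1$, so there are at most $D_u$ such rounds. The first arm of a round is always in $\mathcal P$. Hence $|\mathcal R|\le(K-1)D_u$.

The pairs of $\mathcal P$ in round $t$ form an initial segment of $S_t$. The last of them adds at most $1$ to a sum that is at most $1$, so their squared realized widths total at most $2\wedge Y_t$. By the Cauchy–Schwarz inequality,
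$$\sum_{(t,i)\in\mathcal P}p_{t,i}\le\sqrt{KT\,D_u}.\tag{6}$$

**Noise.** For a slot $n$ of round $t$, let $\mathcal G_n$ be generated by $\mathcal F_t^{\rm pre}$ and the post-serving contexts of the earlier slots. With $\mathcal G_{KT+1}=\mathcal F_T^{\rm post}$, this is a filtration. Set $W_n=p_{t,i}$ if slot $n$ holds a pair $(t,i)\in\mathcal P$, and $W_n=0$ otherwise. Then $W_n\in[0,1]$ is $\mathcal G_{n+1}$-measurable.

The occupant of slot $n$, its membership in $\mathcal P$ and the matrix $A_{t-1}$ are all $\mathcal G_n$-measurable. On the event that the slot holds $(t,i)\in\mathcal P$, Jensen's inequality and (1) therefore give
$$\mathbb E[W_n\mid\mathcal G_n]\ge\big\|\mathbb E[u_{t,i}\mid\mathcal G_n]\big\|_{A_{t-1}^{-1}}=q_{t,i}.$$
By Azuma–Hoeffding, with probability at least $1-\delta'$,
$$\sum_{(t,i)\in\mathcal P}q_{t,i}\le\sum_{(t,i)\in\mathcal P}p_{t,i}+\sqrt{\tfrac{KT}2\log(1/\delta')}.$$
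Together with (6), this proves the lemma. ∎

## E PROOF OF COROLLARY 1

The bound on $\mathbb P(\mathcal E)$ did not use the selection rule. On $\mathcal E$, every arm satisfies $\|\widehat u_{t,i}-\bar u_{t,i}\|_2\le e_{t,i}$, and this difference lies in the $z$-coordinates. Since $\|\beta^\star\|_2\le1$ and $A_{t-1}\succeq\lambda I$,
$$|\widehat u_{t,i}^\top\widehat w_{t-1}-\mu_{t,i}|\le c_{t,i}\le\zeta\|\bar u_{t,i}\|_{A_{t-1}^{-1}}+(1+\zeta/\sqrt\lambda)\,e_{t,i}.$$
Thus $0\le U_{t,i}-\mu_{t,i}\le2(B\wedge c_{t,i})$. Assumption 3 and the selection rule give $F_t(S_t^\star;\mu_t)\le F_t(S_t;U_t)$. By Assumption 4, (5) holds with $e_{t,i}$ multiplied by $1+\zeta/\sqrt\lambda$. Appendices C.1 and C.2 finish the proof. ∎

## F A DIRECT PROOF OF NBT-EPL

Nothing above uses this appendix. The argument is a leave-one-out comparison, in the spirit of Mourtada & Rosasco (2022).

**Proposition 1.** *Suppose that, given $\mathcal F_t^{\rm pre}$, the post-serving noises of round $t$ are centered and independent. Put $Q_t=\sum_{i\in S_t}q_{t,i}^2$. For any algorithm, any $\lambda\ge L_u^2$ and any $\delta'\in(0,1)$, with probability at least $1-\delta'$,*
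$$\sum_t\sum_{i\in S_t}\Big(\frac1K\wedge q_{t,i}^2\Big)\le\sum_t(1\wedge Q_t)\le\frac{\log\det(A_T/\lambda)+\log(1/\delta')}{\log(3/2)}.$$

This implies Lemma 1 of Anonymous (2027), because $1/\log(3/2)\approx2.47$ is below its constant $2/(1-e^{-1})\approx3.16$.

*Proof.* The first inequality follows from $|S_t|\le K$. Let $\mathbb E_t$ denote expectation given $\mathcal F_t^{\rm pre}$, and let $Y_t=\sum_{i\in S_t}p_{t,i}^2$. The variable $p_{t,i}^2$ is at most $1$ and is conditionally independent of $Y_t-p_{t,i}^2$. By Jensen's inequality, its conditional mean is at least $q_{t,i}^2$. Hence
$$q_{t,i}^2\,\mathbb E_t\frac1{1+Y_t}\le\mathbb E_t\big[p_{t,i}^2\big]\,\mathbb E_t\frac1{1+Y_t-p_{t,i}^2}=\mathbb E_t\frac{p_{t,i}^2}{1+Y_t-p_{t,i}^2}\le\mathbb E_t\frac{2p_{t,i}^2}{1+Y_t}.$$
Summing over $i\in S_t$ and rearranging gives $\mathbb E_t\big[(1+Q_t/2)/(1+Y_t)\big]\le1$. By the tower rule, the product of these ratios over $t$ has mean at most $1$. Markov's inequality and (4) give, with probability at least $1-\delta'$,
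$$\sum_t\log(1+Q_t/2)\le\log\det(A_T/\lambda)+\log(1/\delta').$$
Finally, $\log(1+Q/2)\ge(1\wedge Q)\log(3/2)$ for all $Q\ge0$, by concavity. ∎
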